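# Identifiability of ancestral mixtures with component-specific mutation rates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the ancestral mixture model, a binary sequence of length $L$ is a copy of a random ancestor whose sites have mutated independently. The mixing distribution is known to be identifiable when all ancestors share one known mutation probability. This article allows the probabilities to be unknown and to vary between components. Consider mixtures with at most $K$ ancestors, no two differing at exactly two sites, and at most $r$ mutation probabilities per ancestor. Within this class we prove identifiability at every parameter value once $L$ exceeds a constant multiple of $r+\log K$. This order is optimal for $r,K\ge2$. Two further results allow arbitrary ancestors. One finds, up to a constant factor, the length needed in terms of the numbers of ancestors and of distinct probabilities. The other identifies superpolynomially many ancestors when $r$ is fixed and $L$ is large.

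*Some key words:* Ancestral mixture model; Bernoulli mixture; Hamming distance; Identifiability; Latent class model.

## 1. INTRODUCTION

Clusters obtained from a mixture model have a clear meaning only if the distribution of the data determines the components. For binary sequences, Chen and Lindsay (2006) studied a model in which each component consists of an ancestral sequence subjected to independent mutations. Their Proposition 3 shows that the distribution of the ancestor is identifiable when the mutation probability $p<1/2$ is known and common to all components. They note that a common $p$ can also be identified if some sequence is not an ancestor, and they name component-specific rates as a desirable extension. Such rates arise, for example, when the ancestors have different ages. The extended model is one of the parsimonious latent class models of Celeux and Govaert (1991).

The case of a common rate has since been studied quantitatively under the name of population recovery (De, Saks and Tang, 2016; De, O'Donnell and Servedio, 2017). Lovett and Zhang (2017) allow unknown flip probabilities at the sites. In these papers the noise does not depend on the component.

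In previous literature, component-specific rates have been treated through general Bernoulli mixtures, with two kinds of result. Allman, Matias and Rhodes (2009) used the theorem of Kruskal (1977) to identify $K$ components from $2\lceil\log_2K\rceil+1$ sites, outside a null set of parameters. Argiento, Filippi-Mazzola and Paci (2022) applied this to Hamming mixtures. However, mixtures with one rate per component themselves form a null set among Bernoulli mixtures. Results that exclude no null set need $2K-1$ sites. This holds for binomial mixtures (Teicher, 1963) and for sites that separate the components (Tahmasebi, Motahari and Maddah-Ali, 2018), and it follows for our model from Lovitz and Petrov (2023). To our knowledge, no smaller length was known to suffice at all parameter values.

In this article, we obtain the logarithmic length without excluding a null set. Suppose there are at most $K$ ancestors, each with at most $r$ mutation probabilities, and that no sequence is at distance one from more than $s$ ancestors. Theorem 1 shows that this class is identifiable if

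$$L\ge 5r\quad\text{and}\quad L\ge\max(2500,\,80s)\log(4K).$$

Thus exponentially many ancestors can be identified, each with its own unknown rates, provided for instance that any two differ at three or more sites.

We also prove two results with no restriction on the positions of the ancestors. Theorem 2 concerns mixtures that involve at most $m$ distinct probabilities in all. It is sharp up to a constant factor, and its case $m=1$ is the proposition of Chen and Lindsay. Theorem 3 allows $L^{(1-\epsilon)\log L/\log\log L}$ ancestors when $r$ is fixed and $L$ is large.

The article is arranged as follows. Section 2 sets up the model. Section 3 proves a uniqueness property of sparse polynomials, which is our main tool. The three identifiability theorems are proved in section 4, and their sharpness is examined in section 5.

## 2. THE MODEL AND ITS STRUCTURE

### 2.1 Mixtures with several mutation probabilities

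Let $D$ be the Hamming distance, and call two sequences *neighbours* if they are at distance one. The mutation kernel and the mixture density are

$$\kappa(x|\mu,p)=p^{D(x,\mu)}(1-p)^{L-D(x,\mu)},\qquad f(x;\mathbf Q)=\int\kappa(x|\mu,p)\,d\mathbf Q(\mu,p),$$

where $\mathbf Q$ is a finitely supported distribution on $\{0,1\}^L\times[0,1/2)$. Its atoms are the *components*, and the distinct sequences among them are the *ancestors*.

The *crowding* of a set of sequences is the largest number of neighbours that any sequence has in the set. It is at most $L$. It equals one exactly when no two members of the nonempty set are at distance two.

Let $\mathcal Q(K,r,s)$ be the class of all $\mathbf Q$ with at most $K$ ancestors, at most $r$ components per ancestor, and ancestors of crowding at most $s$. A class is *identifiable* if distinct members have distinct densities. Some restriction of the class is unavoidable, because every kernel is a mixture of kernels with any given smaller $p$ (Chen and Lindsay, 2006, Lemma 1).

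The linear bound quoted in section 1 arises as follows. A minimal linearly dependent set of kernels contains two values of $p$, by the proposition of Chen and Lindsay. Its one-site marginals therefore span two dimensions at every site. By Theorem 4 of Lovitz and Petrov (2023), the set has at least $L+2$ members. Hence $K$ components are identifiable when $L\ge2K-1$.

### 2.2 Moments and slices

We identify a sequence $\mu\in\{0,1\}^n$ with the set of sites where it equals 1, and write $\bar\mu$ for its complement. Every function on $\{-1,1\}^n$ is uniquely a polynomial

$$F(y)=\sum_\mu F_\mu y^\mu,\qquad y^\mu=\prod_{i\in\mu}y_i .$$

Its *support* is $\{\mu:F_\mu\ne0\}$. Products are reduced using $y_i^2=1$, so multiplication by $y^z$ translates the support by $z$ modulo 2.

The *slice* $\Sigma_d$ consists of the points $y$ with exactly $d$ negative entries. It is the zero set of

$$\ell=y_1+\dots+y_n-(n-2d).$$

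On $\Sigma_d$ we have $y^{\bar\mu}=(-1)^dy^\mu$. With $n=L$ and $\rho=1-2p\in(0,1]$, the moment identity of Chen and Lindsay reads

$$\sum_x\kappa(x|\mu,p)\,y^x=\rho^dy^\mu\qquad(y\in\Sigma_d).\tag{1}$$

Call a nonzero, finitely supported function $c$ on $\{0,1\}^n\times(0,1]$ a *relation* if

$$\sum_{\mu,\rho}c(\mu,\rho)\rho^dy^\mu=0\qquad(y\in\Sigma_d,\ 0\le d\le n).\tag{2}$$

By (1), if distinct $\mathbf Q$ and $\mathbf Q'$ have the same density, then $c=\mathbf Q-\mathbf Q'$, written in terms of $\rho$, is a relation.

Two standard facts will be needed. The first is the nonsingularity of the confluent Vandermonde matrix.

**(V)** Let $b$ range over distinct nonzero reals, and let $P_b$ be nonzero polynomials with $\sum_b(1+\deg P_b)\le M$. Then a nonempty sum $\sum_bP_b(d)b^d$ cannot vanish at $M$ consecutive integers $d$.

For the second, let $H$ be a function on the $v$-subsets of a finite set $I$. Define $UH$ on the $(v+1)$-subsets by $(UH)_\mu=\sum_{i\in\mu}H_{\mu\setminus\{i\}}$, and let $U^*$ be the adjoint operation, which lowers the size by one. Expanding the squares gives

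$$\|UH\|^2=\|U^*H\|^2+(|I|-2v)\|H\|^2.\tag{3}$$

If $G$ has degree $v$ and top homogeneous part $H$, then the part of $\ell G$ of degree $v+1$ is $UH$.

## 3. SPARSE POLYNOMIALS THAT VANISH ON A SLICE

In this section, we show that a polynomial with a small, uncrowded support cannot vanish on a slice that is far from both ends of the cube. We assume the symmetry

$$F_{\bar\mu}=(-1)^dF_\mu\quad\text{for all }\mu,\tag{4}$$

since $\mu$ and $\bar\mu$ cannot be told apart on one slice.

### 3.1 Division by the equation of the slice

The case of low degree is well known; see Filmus and Mossel (2019) for polynomials on slices.

**Lemma 1.** *Let $w\le d\le n-w$. If $F$ has degree at most $w$ and vanishes on $\Sigma_d$, then $F=\ell G$ with $\deg G\le w-1$.*

*Proof:* Let $\mathcal P_w$ be the space of polynomials of degree at most $w$. The inclusion matrix of $w$-sets against $d$-sets has rank $\binom nw$ when $w\le d\le n-w$ (Gottlieb, 1966). Thus the functions $\prod_{i\in T}(1-y_i)$ with $|T|=w$ are linearly independent on $\Sigma_d$. The members of $\mathcal P_w$ that vanish on $\Sigma_d$ therefore form a space of dimension at most $\dim\mathcal P_{w-1}$. This space contains $\ell\mathcal P_{w-1}$, and multiplication by $\ell$ is injective on $\mathcal P_{w-1}$ by (3). $\square$

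To handle high degree we use the substitution $y_j=-y_i$, also a familiar device on slices. It turns $F$ into $F^0+y_iF^1$. Here $F^0$ and $F^1$ are polynomials in the other $n-2$ variables. Listing the sites $i,j$ last,

$$F^0_\nu=F_{\nu00}-F_{\nu11},\qquad F^1_\nu=F_{\nu10}-F_{\nu01}.\tag{5}$$

If $F$ vanishes on $\Sigma_d$, then both vanish on $\Sigma_{d-1}$. If $F$ satisfies (4), then both satisfy it with $d-1$ in place of $d$.

Given an integer $w\ge0$, call a pair $\{\mu,\nu\}$ *far* if $w<D(\mu,\nu)<n-w$. The next lemma produces a quotient whose support stays close to that of $F$.

**Lemma 2.** *Let $0<\delta\le1/2$ and $\gamma=\delta(1-\delta)$. Let $w,t\ge0$ be integers with $w+1\ge\delta n$ and $w+t<\min(d,n-d)$. Suppose that $F$ satisfies (4), vanishes on $\Sigma_d$, and has fewer than $e^{\gamma t}$ far pairs in its support. Then $F=\ell G$, where every member of the support of $G$ is within distance $w+3t$ of the support of $F$.*

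*Proof:* We use induction on $t$ and may assume $F\ne0$.

Suppose first that there are no far pairs, as must be the case when $t=0$. Choose $z$ in the support. The support lies in the balls of radius $w$ about $z$ and $\bar z$, which are disjoint because $2w<n$. Let $F^+$ be the part of $F$ in the first ball. By (4),

$$F=\{1+(-1)^dy_1\cdots y_n\}F^+ ,$$

so $F=2F^+$ on $\Sigma_d$. Lemma 1 applies to $y^zF^+$ and gives $y^zF^+=\ell G^+$. Then $G=\{1+(-1)^dy_1\cdots y_n\}y^zG^+$ has the required properties.

Now suppose that there are far pairs. Let $\beta(i,j)$ be the fraction of them whose two members differ at exactly one of the sites $i,j$. This function satisfies the triangle inequality. A far pair differs at a fraction of the sites lying in $[\delta,1-\delta]$. Hence the average of $\beta$ over all $n^2$ ordered pairs of sites is at least $2\gamma$, and some $\beta(u,v)\ge2\gamma$.

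Call $\{i,j\}$ *good* if $\beta(i,j)\ge\gamma$. Every site forms a good pair with $u$ or with $v$. The good pairs therefore form a connected graph on the sites.

Fix a good pair $\{i,j\}$. A far pair in the support of $F^0$ or $F^1$ extends to a far pair in the support of $F$ that is not counted by $\beta(i,j)$. Each of $F^0,F^1$ thus has fewer than $(1-\gamma)e^{\gamma t}\le e^{\gamma(t-1)}$ far pairs. The induction hypothesis applies with $n-2$, $d-1$ and $t-1$. It gives $F^0=\ell'G^0$ and $F^1=\ell'G^1$, where $\ell'=\ell-y_i-y_j$. The factor $1-y_iy_j$ vanishes unless $y_j=-y_i$, so

$$(1-y_iy_j)F=\ell G_{ij},\qquad G_{ij}=(1-y_iy_j)(G^0+y_iG^1).$$

Ignoring the sites $i,j$, each member of the support of $G_{ij}$ is within distance $w+3(t-1)$ of the support of $F$.

For arbitrary sites $a,b$, take a path $a=a_0,\dots,a_k=b$ of good pairs. We have the telescoping identity

$$1-y_ay_b=\sum_{l=0}^{k-1}y_ay_{a_l}(1-y_{a_l}y_{a_{l+1}}).$$

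In each term the multiplier involves at most one site outside the good pair. Hence $(1-y_ay_b)F=\ell G'_{ab}$, with $G'_{ab}$ supported within distance $w+3t$ of the support of $F$.

Finally, put $S=y_1+\dots+y_n$ and $\lambda=n-2d$. Then

$$\sum_{a,b}(1-y_ay_b)=n^2-S^2=n^2-\lambda^2-\ell\,(S+\lambda).$$

Multiplying by $F$ and rearranging,

$$(n^2-\lambda^2)F=\ell\Big\{(S+\lambda)F+\sum_{a,b}G'_{ab}\Big\}.$$

Here $n^2-\lambda^2=4d(n-d)>0$, and $(S+\lambda)F$ is supported within distance one of the support of $F$. $\square$

### 3.2 Supports with little crowding

We next show that $U$ cannot annihilate a function supported near a few points. The inclusion–exclusion step is the classical argument for null designs (Frankl and Pach, 1983).

**Lemma 3.** *Let $H\ne0$ be a function on the $v$-subsets of $I$ with $UH=0$, and let $q=|I|-v\ge1$. Suppose that its support is covered by $N$ balls of radius $R\le q/2$. Then $\log N\ge2(q/2-R)^2/q$.*

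*Proof:* For $|B|=q$, put $H^\circ_B=H_{I\setminus B}$. The equation $UH=0$ says that $\sum_{B\supseteq T}H^\circ_B=0$ whenever $|T|=q-1$. By summation, this also holds for all smaller $T$. Choose $B_0$ with $H^\circ_{B_0}\ne0$. For each $T\subseteq B_0$, inclusion–exclusion gives

$$\sum_{B:\,B\cap B_0=T}H^\circ_B=(-1)^{q-|T|}H^\circ_{B_0}\ne0 .$$

Thus the support of $H$ exhibits all $2^q$ patterns on $B_0$. By Hoeffding's inequality, one ball accounts for at most a fraction $\exp\{-2(q/2-R)^2/q\}$ of these patterns. $\square$

**Proposition 1.** *Let $N,\sigma\ge4$, let $L\ge\max(2500,20\sigma)\log N$, and put $h=(L\log N)^{1/2}$. Let $C\subseteq\{0,1\}^L$ have at most $N$ members and crowding at most $\sigma$. If $4h\le d\le L-4h$, and $F$ is supported in $C$, satisfies (4) and vanishes on $\Sigma_d$, then $F=0$.*

*Proof:* Suppose that $F\ne0$. The assumptions give $L\ge50h$ and $h\ge50\log4$.

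First we divide by $\ell$. In Lemma 2 take

$$\delta=2.5h/L,\qquad w=\lfloor2.5h\rfloor,\qquad t=\lceil h\rceil .$$

Then $\gamma\ge2h/L$, so $e^{\gamma t}\ge N^2$. Also $w+t<4h$ and $w+3t\le6h$. Hence $F=\ell G$, with $G\ne0$ supported within distance $6h$ of $C$.

A uniformly random $z$ has distance more than $L/2+h$ from a given sequence with probability at most $e^{-2h^2/L}=N^{-2}$. So some $z$ is within $L/2+h$ of every member of $C$. Multiply $F$ and $G$ by $y^z$, and translate $C$ accordingly. Now $G$ has degree at most $L/2+7h$.

We will maintain a set of sites $I$ and a function $H$ on its $v$-subsets. Write $q=|I|-v$ and $E=UH$. Initially $I$ contains all sites and $H$ is the top homogeneous part of $G$, so that $q\ge L/2-7h\ge18h$. The following will hold throughout: after fixed values are inserted at the sites outside $I$, the support of $E$ lies in $C$, and the support of $H$ lies within distance $6h$ of $C$.

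Since $2h^2/L>\log N$, Lemma 3 has the following consequence.

$(*)$ On any subset of the sites, $U$ cannot annihilate a nonzero function with $q\ge14h$ whose support is covered by $N$ balls of radius $6h$.

In particular, $E\neq0$ initially.

For $i\in I$, let $H_{(0)}$ and $H_{(1)}$ be the restrictions of $H$ to sets that omit and contain $i$, regarded as functions on subsets of $I\setminus\{i\}$. Define $E_{(0)}$ and $E_{(1)}$ likewise. Then

$$E_{(0)}=UH_{(0)},\qquad E_{(1)}=H_{(0)}+UH_{(1)}.$$

We make the following moves for as long as possible.

(a) If $E_{(0)}=0$, then $H_{(0)}=0$ by $(*)$, provided that $q\ge14h+1$. Delete $i$ and replace $H$ by $H_{(1)}$. This changes neither $q$ nor the size of the support of $E$.

(b) If $E_{(0)}\ne0$ and at least a fraction $1/(\sigma+2)$ of the sets in the support of $E$ contain $i$, delete $i$ and replace $H$ by $H_{(0)}$. This lowers $q$ by one. It multiplies the size of the support of $E$ by at most $1-1/(\sigma+2)$.

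Both moves preserve $E\ne0$ and the support conditions. The number of moves of type (b) is therefore at most $(\sigma+2)\log N\le0.075L$. Consequently

$$q\ge0.425L-7h\ge14.25h\ge14h+1$$

at all times, as (a) requires.

Each move deletes a site, so the process stops. At that point every site of $I$ lies in less than a fraction $1/(\sigma+2)$ of the sets in the support of $E$. These sets have size $v+1$, so

$$(\sigma+2)(v+1)<|I|.\tag{6}$$

By the crowding assumption, each $v$-set lies in at most $\sigma$ members of the support of $E$. The Cauchy–Schwarz inequality then gives

$$\|U^*E\|^2\le\sigma(v+1)\|E\|^2 .$$

On the other hand, $\|E\|^2=\langle H,U^*E\rangle\le\|H\|\,\|U^*E\|$. Together with (3), this gives

$$\|U^*E\|^2\ge\|E\|^4/\|H\|^2\ge(|I|-2v)\|E\|^2 .$$

Hence $|I|\le\sigma(v+1)+2v$, contradicting (6). $\square$

## 4. IDENTIFIABILITY IN THE MODEL

### 4.1 Ancestors with bounded crowding

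Proposition 1 separates the ancestors on each slice. Comparing consecutive slices then separates the mutation probabilities of each ancestor.

**Theorem 1.** *The class $\mathcal Q(K,r,s)$ is identifiable if*

$$L\ge\max(2500,80s)\log(4K)\quad\text{and}\quad L\ge4r+8\{L\log(4K)\}^{1/2}.\tag{7}$$

*Given the first inequality, the second holds whenever $L\ge5r$.*

*Proof:* Let $\mathbf Q$ and $\mathbf Q'$ in the class have the same density, and put $c=\mathbf Q-\mathbf Q'$. Let $C$ consist of their ancestors and the complements of these. It has at most $N=4K$ members and crowding at most $\sigma=4s$. For each $d$, define $F(d)$ by its coefficients

$$F_\mu(d)=\sum_\rho c(\mu,\rho)\rho^d+\sum_\rho c(\bar\mu,\rho)(-\rho)^d.\tag{8}$$

This polynomial is supported in $C$ and satisfies (4). On $\Sigma_d$ it equals twice the left side of (2), so it vanishes there.

By Proposition 1, $F(d)=0$ for $4h\le d\le L-4h$. This range contains at least $4r$ consecutive integers. For fixed $\mu$, the sum (8) has at most $4r$ terms, with distinct nonzero bases. By (V), all its coefficients vanish, so $c=0$.

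For the last assertion, the first inequality in (7) gives $8h\le0.16L$. $\square$

The same argument shows that the continuous parameters are regular.

**Corollary 1.** *Assume (7), and let $\mathbf Q\in\mathcal Q(K,r,s)$ have positive mutation probabilities. With the ancestors held fixed, the Fisher information for the free weights and the mutation probabilities is nonsingular.*

*Proof:* It suffices to show that the kernels of the components and their derivatives in $p$ are linearly independent. Differentiating (1) shows that a dependence gives (2) with each $c(\mu,\rho)$ replaced by a polynomial in $d$ of degree at most one. Now (8) has at most $2r$ bases, so (V) again applies with $M=4r$. $\square$

Theorem 1 does not follow by applying Kruskal's condition to three blocks of sites. Take $r=1$, and let the ancestors agree outside a set of $V$ sites. That condition requires the kernels to span at least $K/2$ dimensions on each of two blocks. One of these blocks contains at most $V/2$ of the variable sites, which forces $K\le2^{V/2+1}(L+1)$. A Hamming code on the variable sites has $K=2^V/(V+1)$. It violates this bound, yet it satisfies (7), when $V$ is a small fixed multiple of $L$ and $L$ is large.

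### 4.2 Reduction to symmetric relations

To dispense with crowding, we apply (5) to a whole relation. For sites $i\ne j$, define the *contractions*

$$c^0(\nu,\rho)=\rho\{c(\nu00,\rho)-c(\nu11,\rho)\},\qquad c^1(\nu,\rho)=\rho\{c(\nu10,\rho)-c(\nu01,\rho)\}.$$

Each is either zero or a relation on $n-2$ sites. Call $\mu$ an *ancestor* of $c$ if $c(\mu,\cdot)\ne0$. The numbers of ancestors of $c^0$ and $c^1$ add up to at most that of $c$.

Call $c$ *symmetric* if, after a translation of the sequences, it depends on $\mu$ only through $|\mu|$. Translation preserves (2).

**Lemma 4.** *If a relation on $n$ sites is not symmetric, then there is a site $i$ such that both contractions are nonzero for at least $n/2$ sites $j$.*

*Proof:* We have $c^1=0$ exactly when $c$ is invariant under exchanging the sites $i,j$. We have $c^0=0$ exactly when $c$ is invariant under exchanging them and complementing both. Call $i$ and $j$ *linked* if they are equal or either invariance holds. Conjugating one such symmetry by another shows that this is an equivalence relation.

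Suppose that all sites are linked to site 1. After suitable sites are complemented, $c$ is invariant under every transposition $(1\,j)$, and so it is symmetric. There are therefore at least two classes. Take $i$ in a smallest one. $\square$

**Lemma 5.** *Let $c$ be a symmetric relation on $n$ sites that involves at most $m$ values of $\rho$. After the translation, let $W$ be the largest value of $\min(|\mu|,n-|\mu|)$ over its ancestors. Then $c$ has at least $\binom nW$ ancestors, and*

$$n+2\le2m(W+1).$$

*Proof:* The first assertion follows from symmetry. Write $c(\mu,\rho)=c_{|\mu|}(\rho)$. On $\Sigma_d$, the sum $\sum_{|\mu|=w}y^\mu$ equals the Krawtchouk polynomial $P_w(d)$, which has degree exactly $w$. Also $P_w(d)=(-1)^dP_{n-w}(d)$ for $d=0,\dots,n$. Thus (2) becomes

$$\sum_\rho\Big\{\rho^d\sum_{w\le n/2}c_w(\rho)P_w(d)+(-\rho)^d\sum_{w>n/2}c_w(\rho)P_{n-w}(d)\Big\}=0\qquad(d=0,\dots,n).$$

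There are at most $2m$ bases. Their polynomial coefficients have degree at most $W$ and are not all zero. By (V), $n+1<2m(W+1)$. $\square$

### 4.3 Identifiability with arbitrary ancestors

We first bound the total number of mutation probabilities.

**Theorem 2.** *Suppose that $\mathbf Q$ and $\mathbf Q'$ have between them at most $N$ ancestors and at most $m$ distinct mutation probabilities, and that*

$$L>2(m-1)\Big\{1+\frac{4\log N}{\log(4m)}\Big\}.\tag{9}$$

*If their densities are equal, then $\mathbf Q=\mathbf Q'$.*

*Proof:* For $m=1$, this is the argument of Chen and Lindsay: cancelling $\rho^d$ in (2) leaves a polynomial that vanishes everywhere.

Let $m\ge2$, and suppose that $c=\mathbf Q-\mathbf Q'$ is a relation. While the relation is not symmetric, use Lemma 4 and pass to the contraction with fewer ancestors. After some number $t$ of steps we reach a symmetric relation on $n=L-2t$ sites. By Lemma 5,

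$$2^t\binom nW\le N,\qquad n+2\le2m(W+1).$$

Put $b=\log(4m)/(4m)$, so that $b\le(\log2)/2$. If $W=0$, then $n\le2m-2$ and $2tb\le\log N$. If $W\ge1$, then $n/(4m)\le W\le n/2$. The function $x\log(n/x)$ is concave, and it is at least $bn$ at both ends of this interval. So

$$\log\binom nW\ge W\log(n/W)\ge bn,$$

which gives $\log N\ge bL$. In both cases $L\le2m-2+(\log N)/b$. Since $4m\le8(m-1)$, this contradicts (9). $\square$

When $m=2$, a better constant follows from the support inequality for tensor powers of a $2\times2$ matrix in Lin and Xu (2026, Lemma S11).

Next we let every ancestor have its own probabilities. A contraction merges ancestors in pairs, so we must now control how many values of $\rho$ accumulate at one ancestor.

**Theorem 3.** *Fix $r\ge1$ and $0<\epsilon<1$. For all sufficiently large $L$, the class $\mathcal Q(K,r,L)$ is identifiable whenever*

$$\log K\le(1-\epsilon)\frac{(\log L)^2}{\log\log L}.$$

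*Proof:* Otherwise there is a relation with at most $N=2K$ ancestors and at most $2r$ values of $\rho$ at each. Put

$$\alpha=(1-\epsilon/2)\frac{\log L}{\log\log L}.$$

For large $L$ we have $\alpha\ge1$ and $(1+3\alpha)^\alpha\le L^{1-\epsilon/2}$. For any relation $c$, let $r_\mu$ be the number of $\rho$ with $c(\mu,\rho)\ne0$, and define

$$\Phi(c)=\sum_\mu r_\mu^\alpha .$$

Initially $\Phi\le N(2r)^\alpha$, and every relation has $\Phi\ge1$.

Consider a relation that is not symmetric, has at most $N$ ancestors, and has $n\ge L/2$ sites. Take $i$ from Lemma 4. For $j\ne i$, pair each $\mu$ with the sequence $\mu'$ obtained by complementing the sites $i$ and $j$. For $a\ge b\ge0$, distinguishing whether $b\le a/(3\alpha)$ gives

$$(a+b)^\alpha\le e^{1/3}a^\alpha+(1+3\alpha)^\alpha b^\alpha .$$

Therefore

$$\Phi(c^0)+\Phi(c^1)\le e^{1/3}\Phi(c)+L^{1-\epsilon/2}M_j,\qquad M_j=\sum_{\{\mu,\mu'\}}\min(r_\mu^\alpha,r_{\mu'}^\alpha).$$

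As $j$ varies, the pairs $\{\mu,\mu'\}$ form the edges of two disjoint $(n-1)$-dimensional cubes. Any $A$ vertices of a cube span at most $\frac12A\log_2A$ edges (Hart, 1976). Apply this to the sets $\{\mu:r_\mu^\alpha>\tau\}$ and integrate over $\tau>0$. The result is

$$\sum_{j\ne i}M_j\le\tfrac12\Phi(c)\log_2N .$$

At least $L/4$ sites $j$ give two nonzero contractions. For one of them,

$$\Phi(c^0)+\Phi(c^1)\le\big(e^{1/3}+2L^{-\epsilon/2}\log_2N\big)\Phi(c)\le\tfrac32\Phi(c)$$

when $L$ is large. Hence some contraction is a relation with $\Phi$ at most $\frac34\Phi(c)$.

This step can be repeated only $O\{(\log L)^2\}$ times. For large $L$ we therefore reach a symmetric relation while $n\ge L/2$. Let $r'$ be its largest $r_\mu$. By symmetry it involves at most $2(W+1)r'$ values of $\rho$. Lemma 5 gives

$$2^W\le\binom nW\le N,\qquad n\le4r'(W+1)^2 .$$

Thus $\log r'\ge\log L-O(\log\log L)$. Since $(r')^\alpha\le N(2r)^\alpha$, we obtain

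$$\log N\ge\{1-\epsilon/2-o(1)\}\frac{(\log L)^2}{\log\log L},$$

contrary to the assumption on $K$. $\square$

## 5. OTHER IDENTIFIABILITY QUESTIONS

In this section, we ask how far the conditions can be weakened. The coefficients in a linear dependence among densities sum to zero. Their positive and negative parts therefore give, after normalization, two different mixtures with the same density.

**Proposition 2.**

*(a) If $3\le L\le4r-2$, then $\mathcal Q(2,r,1)$ is not identifiable.*

*(b) If $L=2^a-1$ with $a\ge2$, then $\mathcal Q\{2^L/(L+1),2,1\}$ is not identifiable.*

*(c) Let $W\ge1$, $L\ge2W$ and $r=\lfloor(L+1)/(W+1)\rfloor+1$. Then $\mathcal Q\{(L+1)^{2W},r,L\}$ is not identifiable, even if only ancestors of even weight are allowed.*

*(d) Let $m,N\ge2$. The conclusion of Theorem 2 fails for some $\mathbf Q,\mathbf Q'$ whenever*

$$L\le\max\Big\{2m-2,\ \frac{m\log N}{2\log(4m)}\Big\}.$$

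*Proof:* (a) We use the classical binomial construction. Choose $0<\theta_1<\dots<\theta_{4r}<1$, with exactly $2r$ values below $1/2$ and $2r$ above. The law of $L$ independent Bernoulli$(\theta_k)$ variables is a mutation kernel whose ancestor is one of the two constant sequences. Its probabilities are polynomials of degree $L\le4r-2$ in $\theta_k$. The divided difference at the $4r$ points annihilates them and has alternating signs. Each sign therefore uses $r$ components at each ancestor.

(b) Let the ancestor be uniform on the Hamming code, and let $\rho$ be independent of it. The code has $2^L/(L+1)$ words and minimum distance three. Every nonzero word of its dual has weight $(L+1)/2$. By (1), the density depends on the law of $\rho$ only through $E\rho^{(L+1)/2}$. A two-point law and a point mass can share this moment.

(c) Fix $r$ mutation probabilities. For each of them, average the kernel over all ancestors of weight $2j$, for $j=0,\dots,W$. This gives $(W+1)r>L+1$ exchangeable densities. They lie in a space of dimension $L+1$, so they are dependent. At most $(L+1)^{2W}$ ancestors are used.

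(d) Fix $m$ mutation probabilities. If $L\le2m-2$, the $2m$ kernels at the two constant sequences are exchangeable and hence dependent. Otherwise, put $W=\lfloor(L+1)/m\rfloor$, so that $1\le W\le2L/m\le L$. Argue as in (c) with the weights $0,\dots,W$. The number of ancestors is at most

$$(eL/W)^W\le(em/2)^{2L/m}\le(4m)^{2L/m}\le N.\qquad\square$$

For $r,K\ge2$, let $L^*$ be the least length from which $\mathcal Q(K,r,1)$ is always identifiable. Parts (a) and (b), with Theorem 1, give

$$\max\{4r-1,\ \tfrac12\log_2K\}\le L^*\le\max\{5r,\ 2500\log(4K)\}+1 .$$

Moreover, (7) shows that $L^*/(4r)\to1$ when $(\log K)/r\to0$. For $r=1$, a length of $\log_2K$ is needed merely to have $K$ distinct ancestors.

In part (c), $(r+\log K)/L$ tends to $1/(W+1)$, which can be made arbitrarily small. So Theorem 1 is false without a crowding condition, and a minimum distance of two cannot replace a minimum distance of three. Part (d) shows that (9) is sharp to within a factor of 17.

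Crowding also affects regularity when $r=1$. By (1),

$$(1-2p)\frac{\partial}{\partial p}\kappa(x|\mu,p)=\sum_{\nu:\,D(\mu,\nu)=1}\kappa(x|\nu,p)-L\,\kappa(x|\mu,p).$$

This is the discrete form of the heat equation satisfied by the normal density. If an ancestor and all its neighbours occur with the same probability $p$, the information matrix of Corollary 1 is singular.

## 6. DISCUSSION

In this article, we extended the identifiability of ancestral mixtures from one known mutation probability to unknown, component-specific probabilities. For ancestors of bounded crowding, a length of order $r+\log K$ suffices at every parameter value. For arbitrary ancestors, we obtained the correct order in terms of the total number of probabilities, and a superpolynomial bound on $K$ when each ancestor has boundedly many.

These are statements about exact distributions, and they compare mixtures within the stated classes. They give no finite-sample guarantee. The constants have not been optimized: for $r=s=1$, Theorem 1 improves on the length $2K-1$ only when $K$ exceeds about 14,000.

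The main question left open is whether exponentially many ancestors are identifiable when $r=1$ and crowding is unrestricted. Theorem 3 falls short of this, and the examples in section 5 do not rule it out. It would also be useful to treat polytomous sites, and unknown rates that vary over both sites and components.
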